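\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact risk asymptotics of dynamical hypothesis tests for arbitrary Gibbs distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test between two Gibbs measures on a mixing subshift of finite type, using $n$ consecutive symbols. Only the Gibbs inequality is assumed, so the Jacobians need not be continuous and no rate of mixing is available. We determine the Bayes and minimax risks up to a factor $1+o(1)$. They equal $n^{-1/2}e^{-nC}$, with $C$ the Chernoff exponent, times a constant or, in a lattice case, a periodic factor. Corresponding results hold for the two errors of the Neyman-Pearson tests. The main step shows that likelihoods factorize across a long typical word, even after conditioning on the value of the likelihood ratio.
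\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega\subset\{1,\dots,d\}^{\Z}$ be a topologically mixing subshift of finite type, given by a $0$--$1$ matrix, with shift $T$ and coordinates $X_k$. Invariant measures on the one-sided shift extend uniquely to $\Omega$, so this setting includes the expanding maps of \cite{DLL}. A \emph{word} is an admissible, possibly empty, word $w$. Its length is $|w|$, and $[w]=\{X_0\cdots X_{|w|-1}=w\}$. We call an invariant probability $\mu$ a \emph{Gibbs measure} if it charges every cylinder and there is a constant $K$ such that
\begin{equation}\label{eq:gibbs}
K^{-1}\mu[u]\mu[v]\le\mu[uv]\le K\mu[u]\mu[v]\qquad\text{for all words }uv .
\end{equation}
These measures are also called quasi-Bernoulli. Every measure satisfying Bowen's Gibbs inequality \cite{Bow} for some potential, H\"older or not, has this property.

Two distinct Gibbs measures $\mu_0,\mu_1$ on $\Omega$ are fixed throughout. In the test problem $\mathcal E_n$ one observes $X_0,\dots,X_{n-1}$. A test $\phi$ is a $[0,1]$-valued function of the observation, with type 1 error $\int\phi\,d\mu_0$ and type 2 error $\int(1-\phi)\,d\mu_1$. The Bayes risk $\mathcal R_n(p)$ for a prior $p=(p_0,p_1)$ is the least $p$-average of the two errors. The minimax risk $\mathcal R_n^*$ is the least value of their maximum. Put
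\[
Z_n(t)=\sum_{|w|=n}\mu_0[w]^{1-t}\mu_1[w]^t,\qquad f(t)=\lim_{n\to\infty}\frac1n\log Z_n(t).
\]
For H\"older Jacobians $J_0,J_1$, the free energy $f(t)$ is the pressure of $(1-t)\log J_0+t\log J_1$. In general, Proposition \ref{prop:free} shows that $f''$ exists and is positive. Since $f(0)=f(1)=0$, the function $f$ has a unique minimizer, which lies in $(0,1)$.

\begin{theorem}\label{theo:main}
Let $t$ be the minimizer of $f$. The limit $\kappa=\lim_nZ_n(t)e^{-nf(t)}$ exists in $(0,\infty)$. There are $a\in\R$ and a nonzero periodic Radon measure $\Pi$ on $\R$ such that, with
\[
\Psi_p(s)=\int\min\{p_0e^{-t(x+s)},\,p_1e^{(1-t)(x+s)}\}\,\Pi(dx),
\]
one has, for $p_0p_1>0$ and $n\to\infty$,
\[
\mathcal R_n(p)\sim\frac{e^{nf(t)}}{\sqrt{2\pi nf''(t)}}\,\Psi_p(an),\qquad
\mathcal R_n^*\sim\frac{e^{nf(t)}}{\sqrt{2\pi nf''(t)}}\,\max_q\Psi_q(an).
\]
The function $\Psi_p$ is continuous, positive and periodic. In the non-lattice case, defined in Section \ref{sec:4}, $\Pi$ is $\kappa$ times Lebesgue measure, and
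\[
\mathcal R_n(p)\sim\frac{p_0^{1-t}p_1^t}{t(1-t)}\,\frac{\kappa e^{nf(t)}}{\sqrt{2\pi nf''(t)}},\qquad
\mathcal R_n^*\sim\frac{1}{t^{1-t}(1-t)^{t}}\,\frac{\kappa e^{nf(t)}}{\sqrt{2\pi nf''(t)}} .
\]
\end{theorem}

The periodic factor already occurs for Bernoulli measures. We obtain no rate for the relative error.

\begin{example}
Let the symbol $2$ occur at the epochs of a stationary renewal process, and the symbol $1$ elsewhere. If the probability of a gap of length $k$ lies between two positive multiples of $2^{-k}$, then \eqref{eq:gibbs} holds. The Jacobian is a quotient of consecutive tails of the gap distribution and is in general discontinuous. Also, on a full shift \eqref{eq:gibbs} is preserved when each symbol $X_k$ is replaced by $h(X_k)$, for any function $h$. Theorem \ref{theo:main} thus applies to such incomplete observations whenever the two observed laws differ.
\end{example}

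For H\"older Jacobians this test problem was studied by Denker, Lopes and Lopes \cite{DLL}, following \cite{FLL}. Their Theorems 3.3, 4.3 and 4.4 concern the limits of $\frac1n\log$ of the errors and risks. We remove the H\"older assumption and replace these limits by asymptotic equivalents. In particular, the Bayes exponent is $\min f$ for every nondegenerate prior, which corrects the prior-dependent expression in \cite[Theorem 4.4]{DLL}. On the logarithmic scale, the exponents are known under decoupling conditions weaker than \eqref{eq:gibbs}, by Cuneo, Jak\v si\'c, Pillet and Shirikyan \cite{CJPS}.

Exact asymptotics go back to Bahadur and Rao \cite{BR} for independent observations. Nagaev \cite{Nag} found the Bayes risk for two finite Markov chains. Such results rest on local limit theorems, which are available when the transfer operator has a spectral gap \cite{GH} and for $\psi$-mixing Markov chains \cite{MPP}. The H\"older case of our theorem is within reach of the spectral method, but \eqref{eq:gibbs} provides neither a gap nor a Markov property. For this class, the closest results we can cite are the first order differentiability of the free energy \cite{Heu,CCCR} and a central limit theorem for almost additive functionals under Markov measures \cite{CR}.

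Section \ref{sec:2} introduces the tests and the tilted measures. Section \ref{sec:3} contains the main new step. Its use of a nearly extremal configuration is modelled on Bradley's argument for $\psi$-mixing \cite{Bra}, and it also uses Nummelin's splitting \cite{Num}. Section \ref{sec:4} proves a local limit theorem, with band-limited test functions as in Stone \cite{St}, and applies it to the Neyman-Pearson tests. Section \ref{sec:5} proves Theorem \ref{theo:main}. The appendix proves the auxiliary facts on $f$ by splitting paths at their maximum, a device from the fluctuation theory of random walks \cite{Fel}.

\section{Neyman-Pearson tests and tilted measures}\label{sec:2}

Write $L(w)=\log(\mu_1[w]/\mu_0[w])$, $L(i,j)=L(X_i\cdots X_{j-1})$ and $L_n=L(0,n)$. By \eqref{eq:gibbs} there is $D\ge1$ such that $|L(uv)-L(u)-L(v)|\le D$, and such that adding a letter at either end of a word changes $L$ by at most $D$.

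A Neyman-Pearson test with constant $c_n$ equals $1$ if $L_n>\log c_n$ and $0$ if $L_n<\log c_n$. These tests are most powerful at their level. We also use the standard identities (see \cite{Fer})
\begin{equation}\label{eq:risk}
\mathcal R_n(p)=\sum_{|w|=n}\min\{p_0\mu_0[w],p_1\mu_1[w]\},\qquad \mathcal R_n^*=\max_p\mathcal R_n(p).
\end{equation}

The sign $\asymp$ means that a quotient lies between two positive constants. Fix $g_0\ge1$ such that any two words can be joined by a word of length $g_0$. For an invariant measure $\mu$ let $\psi(g)$ be the supremum of $|\mu(A\cap B)/(\mu(A)\mu(B))-1|$ over non-null $A\in\sigma(X_k:k<0)$ and $B\in\sigma(X_k:k\ge g)$. The tilted measures in the next lemma are classical; compare \cite{Heu}.

\begin{lemma}\label{lem:tilt}
For every $t\in\R$ the limit $f(t)$ exists, $Z_n(t)\asymp e^{nf(t)}$, and there is a Gibbs measure $m_t$ with
\[
m_t[w]\asymp Q(w):=e^{-|w|f(t)}\mu_0[w]^{1-t}\mu_1[w]^t .
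\]
Every Gibbs measure satisfies $\psi(g)\to0$ as $g\to\infty$.
\end{lemma}

\begin{proof}
Cutting and joining words gives $Z_{n+k}\le CZ_nZ_k$ and $Z_nZ_k\le CZ_{n+k+g_0}\le C'Z_{n+k}$. Fekete's lemma yields the first two claims. Choose a word of length $N$ with probability proportional to $Q$. For the same reason, the probability that $w$ occupies given positions, at distance at least $g_0$ from both ends, is $\asymp Q(w)$. Take for $m_t$ a weak limit of the averages over the position.

For a Gibbs measure $\mu$, joining words gives $\mu(A\cap B)\asymp\mu(A)\mu(B)$ for $A,B$ as above, uniformly in $g\ge2g_0$. The lower bound makes $\mu\times\mu$ ergodic. By the upper bound, each weak limit of the joint laws of $(x,T^nx)$ is an invariant probability dominated by $C\mu\times\mu$, hence equals $\mu\times\mu$. So $\mu$ is mixing. Bradley's theorem \cite{Bra} says that a mixing stationary sequence with such a two-sided bound for some gap has $\psi(g)\to0$.
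\end{proof}

From now on $t\in\R$ is fixed, $m=m_t$, and $E$ and $\psi$ refer to $m$. We enlarge $K$ so that \eqref{eq:gibbs} holds for $m$ as well. Constants $C$ depend only on the measures involved, unless stated otherwise. The next result is proved in the appendix.

\begin{proposition}\label{prop:free}
The derivatives $\gamma=f'(t)$ and $\sigma^2=f''(t)$ exist, and $\sigma>0$. Under $m$, $(L_n-n\gamma)/\sqrt n$ converges in law to $N(0,\sigma^2)$.
\end{proposition}

\begin{lemma}\label{lem:small}
For each $\delta>0$ there are $A,\theta_0>0$ such that $|E[Ge^{i\theta L_n}G']|\le\delta$ whenever $A/\sqrt n\le|\theta|\le\theta_0$, $|G|,|G'|\le1$, $G$ is a function of $(X_k)_{k<0}$ and $G'$ is a function of $(X_k)_{k\ge n}$.
\end{lemma}

\begin{proof}
Let $j=\lfloor A^2/(2\theta^2)\rfloor\le n/2$. For given $A$ and $g$ and small $\theta_0$ we have $j+2g\le n$, and $L_n=L(g,g+j)+L(j+2g,n)+O(g)$. So the modulus is at most $|Ee^{i\theta L_j}|+2\psi(g)+Cg|\theta|$. The first term tends to $e^{-\sigma^2A^2/4}$ as $\theta\to0$. Choose $A$ and $g$ large, and then $\theta_0$ small.
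\end{proof}

For a finite measure $\rho$ on $\R$ write $\hat\rho(\theta)=\int e^{i\theta x}\rho(dx)$ and $q_\ell(\rho)=\sup_y\rho[y,y+\ell]$. Integration against the Fej\'er kernel gives Esseen's inequalities \cite{Es}, with an absolute constant $C_0$:
\begin{equation}\label{eq:esseen}
q_\ell(\rho)\le C_0\ell\int_{|\theta|\le1/\ell}|\hat\rho|\,d\theta,\qquad
\ell\int_{|\theta|\le1/\ell}|\hat\rho|^2d\theta\le C_0\,q_\ell(\rho)\rho(\R).
\end{equation}

\begin{lemma}\label{lem:conc}
$m(L_n\in[y,y+1])\le C/\sqrt n$ for all $n\ge1$ and $y\in\R$.
\end{lemma}

\begin{proof}
Let $\rho_n$ be the law of $L_n$. Apply Lemma \ref{lem:small} with $\delta=(8K^2C_0^2)^{-1}$. We may assume $\ell:=1/\theta_0\ge4D$. For $n\ge6$ write $n=n_1+n_2+n_3$ with all $n_j\ge n/4$. By \eqref{eq:gibbs}, $q_\ell(\rho_n)\le2K^2q_\ell(\rho_{n_1}*\rho_{n_2}*\rho_{n_3})$. Use the first inequality in \eqref{eq:esseen}. On $|\theta|\ge A/\sqrt{n_3}$, bound $|\hat\rho_{n_3}|$ by $\delta$, and apply Cauchy-Schwarz and the second inequality to the other two factors. This gives
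\[
\sqrt n\,q_\ell(\rho_n)\le 8K^2C_0A\ell+\tfrac12\max_{k<n}\sqrt k\,q_\ell(\rho_k).
\]
By induction the left side is bounded.
\end{proof}

\section{Factorization of the likelihoods}\label{sec:3}

In this section $\mu$ is any Gibbs measure on $\Omega$, and $F(w)=\log\mu[w]$. The interaction across a word $z$ is measured by
\[
\Delta(u,u';z;v,v')=F(uzv)-F(u'zv)-F(uzv')+F(u'zv').
\]
We set $\Delta=0$ if one of the four words is inadmissible. By \eqref{eq:gibbs}, $|\Delta|\le C$. For H\"older Jacobians, $\Delta$ is exponentially small in $|z|$. In general it need not tend to $0$ uniformly, and we prove an averaged statement. For a finite measure $\lambda$ on words of a common length, put
\[
\|\lambda\|=\sum_{j\in\Z}\ \sup_{u,u',v,v'}\ \sum_{z:\,\lfloor L(z)\rfloor=j}\lambda(z)\,|\Delta(u,u';z;v,v')| .
\]
This quantity is monotone, homogeneous and subadditive in $\lambda$, and is at most $C$ times the mass of $\lambda$. The supremum stands inside the sum over $j$ in order to allow conditioning on the value of $L_n$. Let $m^r$ be the law of $X_0\cdots X_{r-1}$ under $m$. Our aim is to show that $\|m^r\|\to0$.

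Relabel the symbols so that $12$ is admissible. A \emph{block} is a word that begins with $2$ and ends with $1$. Blocks can be concatenated freely. By mixing, the blocks of length $N$ have total probability bounded away from $0$ for large $N$, under both $\mu$ and $m$. An \emph{$N$-separator} is a random block of length $N$, with law proportional to $\mu$. Let
\[
\Delta^*=\sup\{\Delta(u,u';\emptyset;v,v'):\ u,u'\text{ end with }1,\ v,v'\text{ begin with }2\}.
\]

Let $\mu^-$ and $\mu^+$ be the laws of the past $(X_k)_{k<0}$ and the future $(X_k)_{k\ge0}$. By \eqref{eq:gibbs}, $\mu$ has a density $\varrho\le K$ with respect to $\mu^-\times\mu^+$, and $\varrho\ge1/K$ on $\{X_{-1}X_0=12\}$. The quotient $\varrho(u,v)=\mu[uv]/(\mu[u]\mu[v])$ is the conditional expectation of $\varrho$, under $\mu^-\times\mu^+$, given that the past ends with $u$ and the future begins with $v$. Moreover,
\begin{equation}\label{eq:cross}
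\Delta(u,u';\emptyset;v,v')=\log\frac{\varrho(u,v)\varrho(u',v')}{\varrho(u',v)\varrho(u,v')} .
\end{equation}

\begin{lemma}\label{lem:extreme}
For each $\eps>0$ there are blocks $x,x',y,y'$ of equal length such that, for all large $N$ and independent $N$-separators $s,s'$,
\[
\Delta(sx,sx';\emptyset;ys',y's')\ge\Delta^*-\eps\quad\text{with probability at least }1/2 .
\]
\end{lemma}

\begin{proof}
Form the expression \eqref{eq:cross} with the density $\varrho$, for independent pasts $\alpha,\alpha'$ ending with $1$ and futures $\beta,\beta'$ beginning with $2$. Its essential supremum is at least $\Delta^*$. Indeed, an almost sure inequality $\varrho(\alpha,\beta)\varrho(\alpha',\beta')\le c\,\varrho(\alpha',\beta)\varrho(\alpha,\beta')$ can be integrated over four cylinders.

So we can choose a quadruple at which the expression exceeds $\Delta^*-\eps/2$, and which has the following two almost sure properties. First, at each of the four pairs, the mean of $|\varrho-\varrho(\text{pair})|$ over the surrounding cylinder with $n$ letters on each side tends to $0$; this is martingale convergence. Second, for infinitely many $n$ the last $n$ letters of $\alpha,\alpha'$ and the first $n$ letters of $\beta,\beta'$ are all blocks; this follows from ergodicity of products of mixing systems. Let $x,x',y,y'$ be these blocks, for a large such $n$.

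By \eqref{eq:gibbs}, the law of $(sx,ys')$ is at most $C$ times the conditional law of $\mu^-\times\mu^+$ given $(x,y)$, with $C$ independent of $n$ and $N$. Hence $\varrho(sx,ys')$ is as close in mean to $\varrho(\alpha,\beta)$ as we wish, uniformly in large $N$. The same holds for the other three pairs.
\end{proof}

Next we exchange the tails of two words at many successive cuts. Each exchange gains at most $\Delta^*$, and we arrange that each gains almost exactly $\Delta^*$. This leaves little room for any interaction between the two ends.

\begin{lemma}\label{lem:strands}
Let $\eps>0$, let $M\ge2$ be even, and let $\mathcal Y$ be a finite set of blocks. There are blocks $I_0,I_2,\dots,I_M$ of equal length, and numbers $\delta_k(A,B)\ge0$, defined for $1\le k\le M$ and all words $A,B$ with $A2$ and $1B$ admissible, such that:
\begin{enumerate}
\item[(i)] $\sum_k\delta_k(A,B)+F(AI_MB)-F(AI_0B)$ does not depend on $(A,B)$;
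\item[(ii)] $\sum_k\delta_k(A,B)\le\eps$ if $A,B\in\mathcal Y\cup\{\emptyset\}$;
\item[(iii)] $|\Delta(A_1,A_2;I_k;B_1,B_2)|\le\sum_{i,j=1}^2\delta_k(A_i,B_j)$ for $k=2,4,\dots,M$;
\item[(iv)] $1\le L(I_{k+2})-L(I_k)\le C$, where $C$ does not depend on $\eps,M,\mathcal Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x,x',y,y'$ from Lemma \ref{lem:extreme}, applied with $\eps/(2M)$. By Lemma \ref{lem:conc} there are blocks $b_0,b_1$ of equal length with $L(b_1)-L(b_0)\ge4D+1$; fix them once and for all. Replacing the factors of a power of $b_0$ by $b_1$, one at a time, increases $L$ in steps lying in $[1,C]$. So the differences of $L$ between blocks of equal length come within $C$ of every real number. Choose blocks $c,c'$ of equal length with
\begin{equation}\label{eq:comp}
12D+1\le L(y)+L(c')+L(x')-L(y')-L(c)-L(x)\le C .
\end{equation}

Let $s_j,s_j'$ $(0\le j\le M)$ be independent $N$-separators, and put
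\[
e_j^0=y's_jc\,s_j'x,\qquad e_j^1=y\,s_jc's_j'x' .
\]
For $0\le k\le M$ let $I_k=e_0^{i_0}\cdots e_M^{i_M}$, where $i_j=\min(j,k)\bmod2$. Let $I_k'$ be the word with all upper indices reversed. Let $W_k,W_k'$ be obtained from $I_k,I_k'$ by writing $A$ in front of $e_0^0$ and $B$ behind $e_M^0$, in whichever of the two words these segments occur. Put $G_k=F(W_k)+F(W_k')$.

The pair $(W_k,W_k')$ arises from $(W_{k-1},W_{k-1}')$ by exchanging the tails that start with the segments numbered $k$. Before the exchange, the upper indices on the two sides of this cut agree, and afterwards they differ. Therefore
\begin{equation}\label{eq:swap}
G_k-G_{k-1}=\Delta(u,u';\emptyset;v,v'),
\end{equation}
where $u,u'$ end with $s_{k-1}'x$, $s_{k-1}'x'$ and $v,v'$ begin with $ys_k$, $y's_k$. Define $\delta_k(A,B)=\Delta^*-(G_k-G_{k-1})\ge0$.

For even $k$ we have $G_k=F(AI_kB)+F(I_k')$, and summation over $k$ gives (i). For odd $k$ we have $G_k=F(AI_k)+F(I_k'B)$, whose mixed difference in $(A,B)$ vanishes. So for even $k$ the mixed difference of $-\delta_k$ is $\Delta(A_1,A_2;I_k;B_1,B_2)$, which gives (iii). For even $k$, the words $I_{k+2}$ and $I_k$ differ only in having $e_{k+1}^1$ and $e_{k+1}^0$. Cutting each of them in six places, we obtain (iv) from \eqref{eq:comp}.

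It remains to choose the separators so that (ii) holds. Fix $k$ and $A,B\in\mathcal Y\cup\{\emptyset\}$. The words $u,v$ in \eqref{eq:swap} consist of a bounded number of fixed blocks and independent separators. By \eqref{eq:gibbs}, their joint law has a density with respect to $\mu^-\times\mu^+$ that is bounded independently of $N$. Since the conditional expectations of $\varrho$ converge in $L^1$, it follows that $\varrho(u,v)-\varrho(s_{k-1}'x,ys_k)\to0$ in probability as $N\to\infty$. The other three pairs behave in the same way. Thus \eqref{eq:swap} differs from
\[
\Delta(s_{k-1}'x,s_{k-1}'x';\emptyset;ys_k,y's_k)
\]
by a quantity tending to $0$ in probability. These $M$ variables are independent, so with probability at least $2^{-M}$ all of them are at least $\Delta^*-\eps/(2M)$. There are only finitely many triples $(k,A,B)$. Hence, for large $N$, some realization has $\delta_k(A,B)\le\eps/M$ for all of them.
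\end{proof}

\begin{lemma}\label{lem:block}
There are probability measures $\lambda$, each carried by blocks of a common length, with $\|\lambda\|$ arbitrarily small.
\end{lemma}

\begin{proof}
Let $0<\eps<1$. We use Lemma \ref{lem:strands} twice, and write $\mathbb E$ for expectation over the auxiliary random choices.

First take $\mathcal Y=\emptyset$. By (i), (ii) and \eqref{eq:gibbs}, $\sum_k\delta_k(A,B)\le C$ for all $A,B$. Let $Y=I_k$ with $k$ uniform in $\{2,4,\dots,M\}$, where $M$ is large. By (iii),
\begin{equation}\label{eq:Y}
\mathbb E|\Delta(u,u';Y;v,v')|\le C/M\le\eps\qquad\text{for all }u,u',v,v'.
\end{equation}

Now let $\mathcal Y$ be the set of values of $Y$, and apply Lemma \ref{lem:strands} again with a new $M\ge\max_{\mathcal Y}|L|$. From here on $I_k$ and $\delta_k$ refer to this second application. Let $Y'$ be an independent copy of $Y$. By (i),
\begin{align*}
\sum_k\delta_k(Y,Y')-\sum_k\delta_k(uY,Y'v)
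&=\Delta(u,\emptyset;Y;I_MY'v,I_0Y'v)\\
&\quad+\Delta(YI_M,YI_0;Y';v,\emptyset).
\end{align*}
Apply \eqref{eq:Y} to the first term given $Y'$, and to the second given $Y$. With (ii) we get $\mathbb E\sum_k\delta_k(uY,Y'v)\le3\eps$. By (iii),
\begin{equation}\label{eq:max}
\mathbb E\max_{k=2,4,\dots,M}|\Delta(u,u';YI_kY';v,v')|\le12\eps .
\end{equation}

Let $\lambda$ be the law of $YI_kY'$, with $k$ uniform in $\{2,4,\dots,M\}$ and independent of $Y,Y'$. Given $Y,Y'$ and an integer $j$, the lower bound in (iv) leaves at most $C$ values of $k$ with $\lfloor L(YI_kY')\rfloor=j$. By \eqref{eq:max}, each term of the sum over $j$ in $\|\lambda\|$ is therefore at most $C\eps/M$. By the upper bound in (iv) and the choice of $M$, at most $CM$ terms are nonzero. Hence $\|\lambda\|\le C\eps$.
\end{proof}

\begin{theorem}\label{theo:factor}
$\eta(r):=\|m^r\|\to0$ as $r\to\infty$.
\end{theorem}

\begin{proof}
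Let $\lambda$ be as in Lemma \ref{lem:block}, and let $Z$ have law $\lambda$. For fixed words $w,w'$ with $w2$ and $1w'$ admissible, the law of $wZw'$ has norm at most $C\|\lambda\|$. Indeed, $w$ and $w'$ can be absorbed into $u,u',v,v'$, and they shift $L$ by a constant, up to $2D$.

Divide the positions into slots of length $\ell=g_0+|Z|$. For each word $w$ choose $c_w$ of length $g_0$ with $wc_w2$ admissible. By \eqref{eq:gibbs} there is $q>0$ such that, under $m$ and given any preceding word $w$, the law of the next slot dominates $q$ times the law of $c_wZ$. Generate the slots successively, using the law of $c_wZ$ with probability $q$ (a success) and the residual law otherwise.

No success occurs with probability $(1-q)^{\lfloor r/\ell\rfloor}$. Condition on the slot of the first success and on the preceding word $w$. The rest $w'$ of the word then has conditional probability at most $Km[w']$, whatever the value of $Z$. So this part of $m^r$ is dominated by a mixture, of total weight at most $K$, of laws of words $wc_wZw'$ with fixed $w,w'$. It follows that
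\[
\eta(r)\le C\|\lambda\|+C(1-q)^{\lfloor r/\ell\rfloor}.
\]
Let $r\to\infty$, and then let $\|\lambda\|\to0$.
\end{proof}

\begin{corollary}\label{cor:factor}
Let $z=X_i\cdots X_{i+r-1}$ with $0\le i\le n-r$, and let $\Delta=\Delta(u,u';z;v,v')$, where $u,u',v,v'$ are functions of the remaining coordinates among $X_0,\dots,X_{n-1}$. Then $E|\Delta|\le C\eta(r)$. If $i\ge n/4$, then also
\[
E\big[|\Delta|;\ L_n\in[y,y+1]\big]\le C\eta(r)/\sqrt n\qquad\text{for all }y\in\R .
\]
\end{corollary}

\begin{proof}
Write the observed word as $wzw'$ and use $m[wzw']\le K^2m[w]m[z]m[w']$. This gives the first claim. If $\lfloor L(z)\rfloor=j$ and $L_n\in[y,y+1]$, then $L(w)+L(w')$ is within $C$ of $y-j$. By Lemma \ref{lem:conc} applied to $w$, such pairs $(w,w')$ have product measure at most $C/\sqrt n$. For each pair, the sum over $z$ is at most the $j$-th term of $\|m^r\|$. Now sum over $j$.
\end{proof}

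\section{Exact large deviations and Neyman-Pearson tests}\label{sec:4}

We write $S_nG=\sum_{k<n}G\circ T^k$. The function $\eta$ now denotes the sum of the three functions that Theorem \ref{theo:factor} gives for $\mu=\mu_0,\mu_1,m$.

\begin{lemma}\label{lem:repr}
There are bounded measurable real functions $\xi,R,H,H'$, with $\xi$ depending only on $(X_k)_{k\ge0}$, such that $|L_n-S_n\xi|\le C$ almost surely and, in $L^1(m)$,
\[
L_n-S_n\xi-R\circ T^n\to0,\qquad
\frac{Q(X_0\cdots X_{n-1})}{m[X_0\cdots X_{n-1}]}-H\cdot H'\circ T^n\to0 .
\]
\end{lemma}

\begin{proof}
Let $F$ be the logarithm of one of the three measures, and define $F(i,j)$ in the same way as $L(i,j)$. The functions $d_{i,j}=F(-i,j)-F(-i,0)-F(0,j)$ are uniformly bounded. For $j\ge r$, the difference $d_{i,j}-d_{i,r}$ is an interaction across $X_0\cdots X_{r-1}$, so its $L^1(m)$-norm is at most $C\eta(r)$, uniformly in $i$. The same holds with the indices interchanged. Hence the $L^1$-limits $d_{i,\infty}$ and $d_\infty=\lim_id_{i,\infty}$ exist. So does $A=\lim_j(F(0,j)-F(1,j))$, and
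\[
S_nA=\lim_j\big(F(0,j)-F(n,j)\big)=F(0,n)+d_{n,\infty}\circ T^n .
\]
Subtracting these identities for $\mu_1$ and $\mu_0$ gives $\xi$ and $R$.

Another linear combination gives $\log(Q/m)=S_nG+R'\circ T^n+o(1)$ in $L^1$, with $G,R'$ bounded and a uniformly bounded error. The left side is bounded, so the sums $S_nG$ are uniformly bounded. Then $U=\limsup_nS_nG$ is bounded and $G=U-U\circ T$. Put $H=e^U$ and $H'=e^{R'-U}$.
\end{proof}

The function $\xi$ is the $L^1(m)$-limit of $L(0,j)-L(1,j)$. For positive continuous Jacobians it equals $\log J_1-\log J_0$. Let $\Theta$ be the group of all $\theta\in\R$ for which
\[
e^{i\theta\xi}=\omega\,\zeta\circ T/\zeta\qquad m\text{-almost surely},
\]
with a constant $\omega$ and a measurable function $\zeta$ of modulus one. We speak of the \emph{non-lattice case} if $\Theta=\{0\}$, and of the \emph{lattice case} otherwise.

\begin{lemma}\label{lem:twist}
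Either $\Theta=\{0\}$, or $\Theta=(2\pi/b)\Z$ for some $b>0$. Hence there are $a\in\R$ and functions $\zeta_\theta$ of modulus one with $e^{i\theta(\xi-a)}=\zeta_\theta\circ T/\zeta_\theta$ for all $\theta\in\Theta$. For bounded measurable $G,G'$, the quantities $\Gamma_n(\theta)=E[G\cdot G'\circ T^n\,e^{i\theta S_n\xi}]$ have the following properties.
\begin{enumerate}
\item[(a)] For $\theta\in\Theta$, locally uniformly in $v\in\R$,
\[
e^{-i\theta an-iv\gamma\sqrt n}\,\Gamma_n(\theta+v/\sqrt n)\to E[G\bar\zeta_\theta]\,E[G'\zeta_\theta]\,e^{-\sigma^2v^2/2}.
\]
\item[(b)] Given $\delta>0$ and a compact set, there is $A$ such that, for large $n$, $|\Gamma_n(\theta)|\le\delta$ at all $\theta$ in that set with $\operatorname{dist}(\theta,\Theta)\ge A/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|G|,|G'|\le1$. Up to an error in $\Gamma_n$ that is small uniformly in $n$ and $\theta$, we may assume that $G,G'$ depend only on the coordinates in $[-k,k)$, for some $k$. We have $S_n\xi=L(0,k)+L(k,n-k)+L(n-k,n)+O(1)$, with a bound independent of $k$. Apply Lemma \ref{lem:small} to the middle term. We find that for each $\delta>0$ there are $A,\theta_0$, \emph{independent of $G$ and $G'$}, with
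\begin{equation}\label{eq:near}
|\Gamma_n(\theta)|\le\delta\qquad\text{for }A/\sqrt n\le|\theta|\le\theta_0,\quad n\ge n_0(G,G',\delta).
\end{equation}
If $\theta\in\Theta$, then $G=\zeta$ and $G'=\bar\zeta$ give $|\Gamma_n(\theta)|=1$ for all $n$. So $\Theta$ is discrete. In the lattice case, write $\omega=e^{2\pi ia/b}$ for the generator $2\pi/b$ and take powers. In the non-lattice case, take $a=0$ and $\zeta_0=1$.

For $\theta\in\Theta$, the value $\Gamma_n(\theta+\theta')$ is $e^{i\theta an}$ times the value of $\Gamma_n(\theta')$ formed with $G\bar\zeta_\theta$ and $G'\zeta_\theta$. It therefore suffices to prove (a) for $\theta=0$. There it follows from $S_n\xi=L(k+g,n-k-g)+O(k+g)$, from $\psi(g)\to0$ and from Proposition \ref{prop:free}. The same identity and \eqref{eq:near} give (b) in a fixed neighbourhood of each point of $\Theta$.

It remains to show that $\Gamma_n\to0$ uniformly on compact sets disjoint from $\Theta$. Let $\mathcal H_n\subset L^2(m)$ consist of the functions of $(X_j)_{j\ge n}$. The closed subspaces $e^{i\theta S_n\xi}\mathcal H_n$ decrease with $n$. If $G_1,G_2$ lie in their intersection, then $G_1\bar G_2$ is tail measurable, and so is constant because $\psi(g)\to0$. A nonzero intersection is thus spanned by a single function of modulus one. It is invariant under the isometry $G_1\mapsto e^{i\theta\xi}G_1\circ T$, which forces $\theta\in\Theta$. For $\theta\notin\Theta$ the norm of the projection of $\bar G$ onto the $n$-th subspace, namely
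\[
N_n(\theta)=\big\|E[Ge^{i\theta S_n\xi}\mid(X_j)_{j\ge n}]\big\|_2,
\]
therefore decreases to $0$. Each $N_n$ is continuous, so the convergence is uniform on compact sets by Dini's theorem. Finally, $|\Gamma_n(\theta)|\le N_{n-k}(\theta)$.
\end{proof}

Consider the measures $\nu_n=\sum_{|w|=n}Q(w)\delta_{L(w)}$. For words $z,z'$, let $\Phi_n(\theta;z,z')$ be the sum of $Q(w)e^{i\theta L(w)}$ over the words $w$ of length $n$ that begin with $z$ and end with $z'$. By Lemma \ref{lem:repr}, $\Phi_n=\Gamma_n+o(1)$ locally uniformly in $\theta$, where
\[
G=H\,\mathbb I_{[z]},\qquad G'=H'e^{i\theta R}\,\mathbb I_{\{X_{-|z'|}\cdots X_{-1}=z'\}} .
\]
Here $G'$ depends continuously on $\theta$ in the uniform norm. So (a) and (b) hold for $\Phi_n$ as well. In particular the limits
\[
\kappa(\theta)=\lim_ne^{-i\theta an}\hat\nu_n(\theta),\qquad\theta\in\Theta,
\]
exist. The number $\kappa=\kappa(0)=\lim_nZ_n(t)e^{-nf(t)}$ is positive by Lemma \ref{lem:tilt}.

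In the non-lattice case, let $\Pi$ be $\kappa$ times Lebesgue measure. In the lattice case, the images of $\nu_n$ under $x\mapsto x-an\bmod b$ have convergent Fourier coefficients, so they converge weakly to a measure of mass $\kappa$ on $\R/b\Z$. Let $\Pi$ be $b$ times the periodic extension of this measure.

\begin{theorem}\label{theo:llt}
Let $\chi$ be continuous with $\|\chi\|_*:=\sum_{j\in\Z}\sup_{[j,j+1]}|\chi|<\infty$. Then, uniformly in $y\in\R$,
\[
\sigma\sqrt{2\pi n}\int\chi(x-y)\,\nu_n(dx)=e^{-(y-n\gamma)^2/(2n\sigma^2)}\int\chi(x+an-y)\,\Pi(dx)+o(1).
\]
The convergence is uniform for $\chi$ in $\|\cdot\|_*$-compact sets.
\end{theorem}

\begin{proof}
Both main terms are bounded by $C\|\chi\|_*$, by Lemma \ref{lem:conc} and the periodicity of $\Pi$. By density it suffices to treat one Schwartz function $\chi$ whose transform $\tilde\chi(\theta)=\int\chi(x)e^{-i\theta x}dx$ has compact support.

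Fix $r$. Write a word of length $n$ as $w=w_1zw_2z'w_3$, where $|z|=|z'|=r$ and the lengths $n_j=|w_j|$ are fixed and differ by at most one. For $F=\log\mu_0$ and $F=\log\mu_1$,
\begin{align*}
F(w)={}&F(w_1z)+F(zw_2z')+F(z'w_3)-F(z)-F(z')\\
&+\Delta(w_1,\emptyset;z;w_2z'w_3,\emptyset)+\Delta(zw_2,\emptyset;z';w_3,\emptyset).
\end{align*}
Define $\nu_n^r$ like $\nu_n$, but omit the last two terms when computing $Q(w)$ and $L(w)$. These terms are bounded. So they change $Q(w)$ by a relative amount, and $L(w)$ by an absolute amount, of at most $C$ times the sum of their moduli. Corollary \ref{cor:factor} gives, for large $n$,
\begin{equation}\label{eq:approx}
\Big|\int\chi(x-y)\,(\nu_n-\nu_n^r)(dx)\Big|\le\frac{C_\chi\eta(r)}{\sqrt n},\qquad
|\hat\nu_n(\theta)-\hat\nu_n^r(\theta)|\le C(1+|\theta|)\eta(r).
\end{equation}
The transform of the new measure is a finite sum of products:
\begin{equation}\label{eq:product}
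\hat\nu_n^r(\theta)=\sum_{z,z'}\frac{\Phi_{n_1+r}(\theta;\emptyset,z)\,\Phi_{n_2+2r}(\theta;z,z')\,\Phi_{n_3+r}(\theta;z',\emptyset)}{Q(z)Q(z')\,e^{i\theta(L(z)+L(z'))}} .
\end{equation}
We insert this into the inversion formula
\[
\int\chi(x-y)\,\nu_n^r(dx)=\frac1{2\pi}\int\tilde\chi(\theta)e^{-i\theta y}\hat\nu_n^r(\theta)\,d\theta .
\]

Each $\Phi$ in \eqref{eq:product} is the transform of a positive measure dominated by $C$ times the law of some $L_k$ with $k\ge n/4$. By Lemma \ref{lem:conc} and \eqref{eq:esseen}, the integral of $|\Phi|^2$ over the support of $\tilde\chi$ is $O(n^{-1/2})$. On the set $\operatorname{dist}(\theta,\Theta)\ge A/\sqrt n$, bound the third factor by (b) and the first two by Cauchy-Schwarz. This set contributes at most $C_{\chi,r}\,\delta/\sqrt n$, where $\delta$ is as small as we wish when $A$ is large.

For $\theta\in\Theta$, property (a) applied to the three factors gives
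\[
e^{-i\theta an-iv\gamma\sqrt n}\,\hat\nu_n^r(\theta+v/\sqrt n)\to\kappa_r(\theta)e^{-\sigma^2v^2/2}
\]
for some constant $\kappa_r(\theta)$, uniformly in $|v|\le A$. Integrate over $v$, let $n\to\infty$, and then let $A\to\infty$. Uniformly in $y$ we obtain
\[
\sigma\sqrt{2\pi n}\int\chi(x-y)\,\nu_n^r(dx)=e^{-(y-n\gamma)^2/(2n\sigma^2)}\sum_{\theta\in\Theta}\tilde\chi(\theta)\kappa_r(\theta)e^{i\theta(an-y)}+o(1).
\]
The sum is finite. By \eqref{eq:approx} and Theorem \ref{theo:factor}, $\kappa_r(\theta)\to\kappa(\theta)$ as $r\to\infty$, and the same formula holds for $\nu_n$ with $\kappa(\theta)$ in place of $\kappa_r(\theta)$. The sum then equals $\int\chi(x+an-y)\Pi(dx)$. This is immediate in the non-lattice case, and it is Poisson's summation formula in the lattice case.
\end{proof}

We can now sharpen \cite[Theorem 3.3]{DLL}.

\begin{theorem}\label{theo:np}
Let $t\in\R$, and let $\phi_n^*$ be Neyman-Pearson tests whose constants satisfy $y_n:=\log c_n=nf'(t)+O(\sqrt n)$. Let $\Pi_n$ be the image of $\Pi$ under $x\mapsto x+an-y_n$, and put
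\[
P_n=\frac1{\sqrt{2\pi nf''(t)}}\exp\Big\{nf(t)-\frac{(y_n-nf'(t))^2}{2nf''(t)}\Big\}.
\]
If $\Pi$ has no atoms, then
\begin{align*}
\int\phi_n^*\,d\mu_0&\sim P_nc_n^{-t}\int_0^\infty e^{-tx}\,\Pi_n(dx)&&\text{for }t>0,\\
\int(1-\phi_n^*)\,d\mu_1&\sim P_nc_n^{1-t}\int_{-\infty}^0e^{(1-t)x}\,\Pi_n(dx)&&\text{for }t<1.
\end{align*}
In the non-lattice case the two integrals equal $\kappa/t$ and $\kappa/(1-t)$. If $\Pi$ has atoms, the two errors are $\asymp P_nc_n^{-t}$ and $\asymp P_nc_n^{1-t}$ for large $n$, in the same ranges of $t$.
\end{theorem}

\begin{proof}
For $|w|=n$,
\begin{equation}\label{eq:change}
\mu_0[w]=e^{nf(t)}Q(w)e^{-tL(w)},\qquad\mu_1[w]=e^{nf(t)}Q(w)e^{(1-t)L(w)} .
\end{equation}
So the type 1 error lies between the two values of
\[
e^{nf(t)}c_n^{-t}\int\chi(x-y_n)\,\nu_n(dx)
\]
obtained with $\chi(x)=e^{-tx}\mathbb I_{\{x>0\}}$ and $\chi(x)=e^{-tx}\mathbb I_{\{x\ge0\}}$. Enclose these two functions between nonnegative continuous ones that agree outside $[-\eps,\eps]$, and apply Theorem \ref{theo:llt}. As $\Pi$ is periodic and nonzero, the resulting integrals are bounded away from $0$ and $\infty$, uniformly in $n$. If $\Pi$ has no atoms, their difference tends to $0$ with $\eps$, uniformly in $n$. The type 2 error is treated in the same way.
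\end{proof}

The exception for atoms is necessary. For Bernoulli measures in the lattice case, the leading term of each error can depend on how the test randomizes.

\section{Minimax tests and Bayes solutions}\label{sec:5}

The risks involve only continuous functions of $L_n$, so atoms of $\Pi$ cause no exception here.

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $t\in(0,1)$ be the minimizer of $f$, so that $\gamma=0$. Put $\chi_p(x)=\min\{p_0e^{-tx},p_1e^{(1-t)x}\}$. By \eqref{eq:risk} and \eqref{eq:change},
\[
\mathcal R_n(p)=e^{nf(t)}\int\chi_p\,d\nu_n .
\]
All the $\chi_p$ are dominated by $\min\{e^{-tx},e^{(1-t)x}\}$, and they form a $\|\cdot\|_*$-compact family. Theorem \ref{theo:llt} with $y=0$ gives
\[
\sigma\sqrt{2\pi n}\,e^{-nf(t)}\,\mathcal R_n(p)=\Psi_p(an)+o(1),\qquad\text{uniformly in }p .
\]
For $p_0p_1>0$ the function $\Psi_p$ is continuous, positive and periodic, and therefore bounded away from $0$. This proves the formula for the Bayes risk. Maximizing over $p$ and using \eqref{eq:risk} proves the formula for the minimax risk.

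In the non-lattice case, splitting the integral at $x=\log(p_0/p_1)$ gives
\[
\Psi_p=\kappa\,p_0^{1-t}p_1^t\Big(\frac1t+\frac1{1-t}\Big).
\]
The maximum is attained at $p=(1-t,t)$, and equals $\kappa\,t^{t-1}(1-t)^{-t}$.
\end{proof}

\section{Appendix on the free energy}\label{sec:6}

Here we prove Proposition \ref{prop:free}, using only Lemma \ref{lem:tilt}. Put $\Lambda(s)=f(t+s)-f(t)$. This function is convex, and $Ee^{sL_n}\asymp e^{n\Lambda(s)}$ for each $s$.

\medskip\noindent\textbf{Step 1: exponential moments.}
We have $L_{n+k}=L_n+L(n+g,n+g+k)+O(g)$. Choose $g$ of order $|s|^{-1/2}$ and use $\psi(g)\to0$. For every event $\mathcal A\in\sigma(X_0,\dots,X_{n-1})$ we obtain
\[
E[\mathbb I_{\mathcal A}e^{sL_{n+k}}]=(1+o(1))\,E[\mathbb I_{\mathcal A}e^{sL_n}]\,Ee^{sL_k}\qquad(s\to0),
\]
uniformly in $n,k,\mathcal A$. Fekete's lemma, applied with $\mathcal A=\Omega$, then gives, with the same uniformity,
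\begin{equation}\label{eq:mgf}
Ee^{sL_n}=(1+o(1))e^{n\Lambda(s)},\qquad
E[\mathbb I_{\mathcal A}e^{sL_{n+k}}]=(1+o(1))e^{k\Lambda(s)}E[\mathbb I_{\mathcal A}e^{sL_n}].
\end{equation}
By the subadditive ergodic theorem, $L_n/n$ converges boundedly to a constant $\gamma$. So $n\Lambda(\pm1/n)\to\pm\gamma$, and by convexity $\Lambda'(0)=\gamma$.

Let $\Lambda_0(s)=\Lambda(s)-s\gamma\ge0$. We claim that $\Lambda_0(s)>0$ for $s\ne0$. Otherwise $\Lambda_0(s/2)=0$ too. The densities of $m_{t+s/2}$ with respect to $m$ on words of length $n$ are then $\asymp e^{s(L_n-n\gamma)/2}$, and so are bounded in $L^2(m)$. By ergodicity the two measures coincide, so $L_n-n\gamma$ is bounded. Summing $\mu_1[w]\asymp e^{n\gamma}\mu_0[w]$ gives $\gamma=0$, and ergodicity gives $\mu_1=\mu_0$, a contradiction.

\medskip\noindent\textbf{Step 2: first passage times.}
For $|c-\gamma|\le1$ let $V(w)=L(w)-c|w|$, with $V(i,j)$ as before. Enlarge $D$ so that it serves for all these $V$. For $x\ge0$ let $\tau_x=\min\{k\ge0:V(0,k)\ge x\}$. If $s>0$ and $\lambda=\Lambda(s)-cs>0$, then
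\begin{equation}\label{eq:wald}
Ee^{-\lambda\tau_x}=(1+o(1))e^{-sx}\qquad(s\to0),
\end{equation}
uniformly in $x$ and $c$. To see this, split $Ee^{sV(0,n)-\lambda n}=1+o(1)$ according to the value of $\tau_x$. The part $\tau_x>n$ is at most $e^{sx-\lambda n}$, which vanishes as $n\to\infty$. On $\{\tau_x=k\}$ use \eqref{eq:mgf} and $x\le V(0,k)\le x+D$.

Taking $c=\gamma$ and $s\to0$ shows that, for $c=\gamma$, every $\tau_x$ is almost surely finite. As $\psi$ is unchanged by time reversal, these statements also hold for $-V$ read from right to left.

\medskip\noindent\textbf{Step 3: plateaus.}
For $h>0$ call a word an \emph{$h$-plateau} if $V<h$ on all its prefixes and $-V<h$ on all its suffixes. The word itself and the empty word count as prefixes and suffixes. Put
\[
U_{c,\lambda}(h)=\sum_{w\ h\text{-plateau}}m[w]e^{-\lambda|w|},\qquad U(h)=U_{\gamma,0}(h)\ge1 .
\]
We claim that $U$ is finite and that, as $c\to\gamma$ and $\lambda\downarrow0$,
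\begin{equation}\label{eq:U}
U(h)\le\liminf U_{c,\lambda}(h)\le\limsup U_{c,\lambda}(h)\le U(h+1).
\end{equation}
The first inequality is Fatou's lemma. Let $N^c(h)$ count the $k$ for which $X_0\cdots X_{k-1}$ is an $h$-plateau. Fix $g$ with $\psi(g)\le1/2$. By Step 2 there is a word $w_0$ with $V(w_0)\ge2h+(g+1)D$ for all $c$ near $\gamma$. At a plateau time $k$ we have $V(0,k)>-h$. With conditional probability at least $m[w_0]/2$, the word $w_0$ starts at position $k+g$. In that case $V$ reaches $h$, and there is no plateau time from $k+g+|w_0|$ on. So $N^c(h)$ has geometric tails, uniformly for $c$ near $\gamma$. Since $\tau_{h+1}<\infty$ for $c=\gamma$, we also have $\limsup_{c\to\gamma}N^c(h)\le N^\gamma(h+1)$ almost surely. Uniform integrability gives the claim.

\medskip\noindent\textbf{Step 4: splitting at the maximum.}
For small $s,s'>0$ define $c$ and $\lambda$ by $\Lambda(s)-cs=\lambda=\Lambda(-s')+cs'$. Then
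\begin{equation}\label{eq:chord}
\frac{\lambda}{ss'}=\frac{\Lambda_0(s)/s+\Lambda_0(-s')/s'}{s+s'}>0,
\end{equation}
and $c\to\gamma$, $\lambda\to0$ as $s,s'\to0$. All limits in this step are taken in this sense.

Fix $g$ with $\psi(g)<1$, put $B=(2g+4)D$, and fix $h>B+1$. For $i\ge0$ call $u$ \emph{rising of rank $i$} if $V(u)\ge ih$ while $V<ih$ on all proper prefixes of $u$. Define \emph{falling of rank $j$} in the same way, with $-V$ and suffixes. By \eqref{eq:wald} and its time reversal,
\begin{equation}\label{eq:ladder}
\sum_i\sum_{u\text{ rising of rank }i}m[u]e^{-\lambda|u|}\sim\frac1{sh},\qquad
\sum_j\sum_{v\text{ falling of rank }j}m[v]e^{-\lambda|v|}\sim\frac1{s'h}.
\end{equation}
Let $\mathcal N_n(h')$ count the tuples $(i,j,u,w,v)$ with $X_0\cdots X_{n-1}=u*w*v$. Here $u$ is rising of rank $i$, $w$ is an $h'$-plateau, $v$ is falling of rank $j$, and each star stands for $g$ letters. Put $M_n=\max_{k\le n}V(0,k)$ and $M_n'=\max_{k\le n}(-V(k,n))$.

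\emph{We have $\mathcal N_n(h-B)\le1$.} Given such a tuple, let $l=n-|v|$. For $k\le l$ we have $V(0,k)<ih+(h-B)+(2g+2)D$. For $k>l$ we have $V(l,k)\le V(l,n)-V(k,n)+D<D$, and so $V(0,k)<V(0,l)+2D$. Thus $ih\le M_n<(i+1)h$, which determines $i$ and hence $u$. In the same way $M_n'$ determines $j$ and $v$.

\emph{We have $\mathcal N_n(h+B)\ge1$ if $M_n,M_n'\ge B$.} Put $B_1=(g+3)D$, $i=\lfloor(M_n-B_1)/h\rfloor$ and $j=\lfloor(M_n'-B_1)/h\rfloor$. Let $u$ be the rising prefix of rank $i$ and $v$ the falling suffix of rank $j$. If $V(0,k^*)=M_n$, then $-V(k^*,n)\ge M_n'-2D$. Since one letter changes $V$ by at most $D$, it follows that $|u|+g\le k^*\le n-|v|-g$. So the middle word $w$ is well defined. On its prefixes $V\le M_n-ih+(g+1)D<h+B$. The bound on its suffixes is symmetric.

By Step 2, $m(M_n\ge B,\,M_n'\ge B)\to1$ as $n\to\infty$ and $c\to\gamma$. Therefore
\[
\sum_ne^{-\lambda n}E\mathcal N_n(h-B)\le\frac{1+o(1)}\lambda,\qquad
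\sum_ne^{-\lambda n}E\mathcal N_n(h+B)\ge\frac{1-o(1)}\lambda .
\]
On the other hand, $\sum_ne^{-\lambda n}E\mathcal N_n(h')$ is $e^{-2g\lambda}U_{c,\lambda}(h')$ times the two sums in \eqref{eq:ladder}, up to a factor between $(1-\psi(g))^2$ and $(1+\psi(g))^2$. With \eqref{eq:U} we get
\[
\limsup\frac\lambda{ss'}\le\frac{h^2}{(1-\psi(g))^2\,U(h-B)},\qquad
\liminf\frac\lambda{ss'}\ge\frac{h^2}{(1+\psi(g))^2\,U(h+B+1)} .
\]
Both limits are thus positive and finite. Use the first inequality with $h+B$ in place of $h$, and the second with $h-B-1$, so that $U(h)$ occurs in both. The quotient of the upper and the lower limit is at most
\[
\Big(\frac{1+\psi(g)}{1-\psi(g)}\cdot\frac{h+B}{h-B-1}\Big)^2 .
\]
Let $h\to\infty$ and then $g\to\infty$. Hence $\lambda/(ss')$ converges to some $\sigma^2/2\in(0,\infty)$.

\medskip\noindent\textbf{Step 5: conclusion.}
Letting $s'$ or $s$ tend to $0$ first in \eqref{eq:chord}, we find $\Lambda_0(s)\sim\sigma^2s^2/2$ on both sides of $0$. The convex functions $v\mapsto\Lambda_0(sv)/s^2$ are differentiable, by Step 1 applied at every $t$, and they converge to $\sigma^2v^2/2$. So their derivatives converge too, which gives $f''(t)=\sigma^2$. Finally, by \eqref{eq:mgf},
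\[
Ee^{v(L_n-n\gamma)/\sqrt n}\to e^{\sigma^2v^2/2}\qquad\text{for all }v\in\R,
\]
and the central limit theorem follows.\qed

\end{document}
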